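# THE OPTIMIZER GOVERNS TASK-VECTOR TRANSFER: A SHARP THRESHOLD AND A LOGARITHMIC LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-vector transfer adds the parameter change learned on one base model to a second base model. Recent theory explains its error through curvature, but models fine-tuning as a proximal problem. We determine the optimal worst-case transfer error when the models are actually trained, by gradient descent or a fixed momentum method, on a convex $\beta$-smooth loss. The answer depends on one explicit number $\chi$ computed from the optimizer and $\beta$. Let $\delta$ be the distance between the base models, $R$ the length of the task vector, and $G$ the initial gradient norm. If $\chi\le1$, the optimal error is asymptotic to $\delta$. If $\chi>1$, it is of order $\min\{G/\beta,\ R/\log(R/\delta)\}$. The upper bound in this second regime assumes a classical convergence condition and is uniform in the dimension and the training horizon. The lower bounds hold even for rules that know the loss near every iterate of the source run. For heavy-ball momentum $0.9$, the threshold is at learning rate $1/(95\beta)$, and the logarithmic law holds from there up to $0.739/\beta$. The lower bounds come from a universality theorem: above the threshold, the fine-tuned model can be any prescribed Lipschitz function of the base model.

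## 1 INTRODUCTION

Suppose that fine-tuning a base model $\theta_1$ produces $\theta_1^\star$. The difference $\theta_1^\star-\theta_1$ is called a task vector (Ilharco et al., 2022). When a new base model $\theta_2$ is released, one would like to obtain its fine-tuned version $\theta_2^\star$ without training again. The simplest guess is $\theta_{\rm tv}=\theta_2+\theta_1^\star-\theta_1$. It works well in some experiments (Cao et al., 2025) and poorly in others (Rinaldi et al., 2025).

Anonymous (2026) explain this for *proximal* fine-tuning, in which $\theta_i^\star$ minimizes $\ell(\theta)+\frac\alpha2\|\theta-\theta_i\|^2$. In that model, transfer is exact precisely when an averaged Hessian annihilates $\theta_2-\theta_1$, and a Hessian-based correction called CurvTV removes the leading error. They point out that practical fine-tuning rarely uses a proximal penalty, and leave the connection to real training procedures open. This raises our first question:

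*How accurate is task-vector transfer when the models are trained by a gradient method?*

On a convex loss, a proximal map is 1-Lipschitz. So is the map from initialization to limit point of a convergent momentum method on a convex quadratic. We show that for general smooth convex losses this property holds exactly when an explicit number $\chi$ is at most one (Section 3.1). The condition is restrictive: with heavy-ball momentum $0.9$, it requires a learning rate 361 times smaller than the stability limit for quadratics. Above the threshold, two runs can separate exponentially fast. We prove that their separation nevertheless obeys a bound that does not depend on the length of training (Section 3.2).

That bound tends to zero only logarithmically as $\theta_2\to\theta_1$, which leads to our second question:

*Can a correction computed from the source run do better?*

In the worst case it cannot, beyond a constant factor (Section 4). With $\delta,R,G$ as in the abstract and $\delta$ small, the optimal error $\mathcal E$ satisfies

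$$\mathcal E\sim\delta\quad\text{if }\chi\le1,\qquad\qquad \mathcal E\asymp\min\Big\{\frac G\beta,\ \frac R{\log(R/\delta)}\Big\}\quad\text{if }\chi>1,$$

where the second upper bound assumes the convergence condition of Section 3.2. Thus, above the threshold and without a bound on $G$, an error of $\varepsilon R$ can be guaranteed only for base models within distance $Re^{-c/\varepsilon}$ of each other.

Our contributions are the following.

- We find the exact threshold at which fine-tuning with momentum stops being nonexpansive (Proposition 3.1).
- We prove a stability bound beyond the threshold that is free of the dimension and the horizon (Theorem 3.3).
- We show that the dependence on the base model can be any strict contraction below the threshold and any Lipschitz map above it. In the latter case our construction uses a task vector of optimal length (Theorem 4.1).
- We deduce matching upper and lower bounds on the transfer error (Theorem 4.2).

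## 2 PRELIMINARIES

The task loss $\ell:\mathbb R^D\to\mathbb R$ is convex, attains its minimum, and is $\beta$-smooth, meaning that $\nabla\ell$ is $\beta$-Lipschitz. Convex losses arise in linear probing and in tangent-space fine-tuning (Ortiz-Jimenez et al., 2023). We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$\ell(x')\ge\ell(x)+\langle\nabla\ell(x),x'-x\rangle+\tfrac1{2\beta}\|\nabla\ell(x')-\nabla\ell(x)\|^2.\tag{1}$$

A **momentum method** is given by weights $w_0>0$ and $w_1,w_2,\ldots\ge0$ that decay at least geometrically. Its run from $x_0$ is

$$x_{t+1}=x_t-\sum_{j\ge0}w_jg_{t-j},\tag{2}$$

where $g_t=\nabla\ell(x_t)$ for $t\ge0$ and $g_t=0$ for $t<0$. Define

$$\eta:=\sum_{j\ge0}w_j,\qquad W_j:=\sum_{i\ge j}w_i,\qquad \chi:=\beta\sum_{j\ge0}\big(j+\tfrac12\big)w_j.$$

The usual methods, with learning rate $h$ and momentum $\gamma\in[0,1)$, are as follows.

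| Method | Weights | $\chi$ | $\chi$ at $\gamma=0.9$ |
|---|---|---|---|
| Gradient descent | $w_0=h$, all others zero | $h\beta/2$ | |
| Heavy ball | $w_j=h\gamma^j$ | $h\beta\frac{1+\gamma}{2(1-\gamma)^2}$ | $95\,h\beta$ |
| Nesterov | $w_0=h(1+\gamma)$, $w_j=h\gamma^{j+1}$ for $j\ge1$ | $h\beta\frac{1-\gamma+2\gamma^2}{2(1-\gamma)^2}$ | $86\,h\beta$ |

Write $\Phi_t(x_0):=x_t$, and $\Phi(x_0):=\lim_tx_t$ when the limit exists. By Eq. (2), any such limit is a minimizer. The fine-tuned models are $\theta_i^\star:=\Phi(\theta_i)$, and the run from $\theta_1$ is the *source run*. **Vanilla transfer** outputs $\theta_{\rm tv}:=\theta_2+\theta_1^\star-\theta_1$.

The letters $c$ and $C$ denote positive constants that depend only on the sequence $(\beta w_j)_{j\ge0}$. They may change from line to line.

## 3 A CONDITION FOR TRANSFER UNDER GRADIENT TRAINING

Vanilla transfer has error at most $\|\theta_2-\theta_1\|+\|\theta_2^\star-\theta_1^\star\|$. We bound the last term for $\chi\le1$ in Section 3.1, and for larger $\chi$ in Section 3.2.

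### 3.1 The Threshold Condition

Define the *rest point* $y_t:=x_0-\eta\sum_{s<t}g_s$. It is where the run would end if all gradients from time $t$ onward were zero. Summing Eq. (2) gives

$$x_t=y_t+\sum_{j\ge1}W_jg_{t-j}=\sum_{j\ge0}\frac{w_j}{\eta}\,y_{t-j}.\tag{3}$$

In particular, every iterate is an average of rest points. Since $y_{t+1}=y_t-\eta g_t$, the first equality gives

$$\|y_{t+1}\|^2=\|y_t\|^2-2\eta\langle g_t,x_t\rangle+2\eta\,r_t(g),\qquad r_t(g):=\frac\eta2\|g_t\|^2+\sum_{j\ge1}W_j\langle g_t,g_{t-j}\rangle.\tag{4}$$

We have $\eta/2+\sum_{j\ge1}W_j=\chi/\beta$, so Cauchy–Schwarz gives $\sum_{t<T}|r_t(g)|\le(\chi/\beta)\sum_{t<T}\|g_t\|^2$. Hence

$$\|y_T\|^2\le\|x_0\|^2-2\eta\sum_{t<T}\langle g_t,x_t\rangle+\frac{2\eta\chi}\beta\sum_{t<T}\|g_t\|^2.\tag{5}$$

Eqs. (3)–(5) hold for arbitrary inputs $g_t$ in Eq. (2). They therefore apply to the differences $x_t^-,y_t^-,g_t^-$ between the runs from $\theta_1$ and $\theta_2$. Eq. (1) implies $\langle g_t^-,x_t^-\rangle\ge\|g_t^-\|^2/\beta$, and so

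$$\|y_T^-\|^2\le\|\theta_2-\theta_1\|^2+\frac{2\eta(\chi-1)}\beta\sum_{t<T}\|g_t^-\|^2.\tag{6}$$

Together with Eq. (3), this proves the "if" part of the following proposition. The converse follows from Theorem 4.1.

**Proposition 3.1.** *The maps $\Phi_t$ are 1-Lipschitz for every $t$, every dimension and every convex $\beta$-smooth loss if and only if $\chi\le1$.*

### 3.2 Stability Beyond the Threshold

At large learning rates a momentum method need not converge, so some hypothesis is required. We use a classical criterion from control theory (Jury & Lee, 1964).

**Assumption 3.2 (Convergence condition).** For every $\omega\in[-\pi,\pi]$,

$$Q(\omega):=1-\cos\omega+\beta\sum_{j\ge0}w_j\cos\big((j+1)\omega\big)>0.$$

For Nesterov momentum, $Q=(1-h\beta)(1-\cos\omega)+h\beta\,\mathrm{Re}\,(1-\gamma e^{i\omega})^{-1}$. The assumption therefore holds for all $h\beta\le1$ and all $\gamma<1$.

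For heavy ball, $Q$ has the sign of $2\gamma r^2+((1-\gamma)^2-h\beta)r+(1-\gamma)h\beta$, where $r=1-\cos\omega$. At $\gamma=0.9$ the assumption holds for $h\beta\le0.739$. Little is lost here: for $h\beta\ge0.743$ we have $Q(2\pi/10)<0$, and the construction of Goujaud et al. (2023) gives a periodic orbit on a regular decagon.

**Theorem 3.3 (Horizon-free stability).** *Under Assumption 3.2, every run converges, and*

$$\|\theta_2^\star-\theta_1^\star\|^2\le\|\theta_2-\theta_1\|^2+\frac C{\beta^2}\big(\|\nabla\ell(\theta_1)\|^2+\|\nabla\ell(\theta_2)\|^2\big).\tag{7}$$

*Moreover, suppose that $\|\theta_2-\theta_1\|\le\delta$, that $\|\nabla\ell(\theta_1)\|\le G$, and that $\theta_1$ is within distance $R\ge2\delta$ of a minimizer. Then*

$$\sup_{t\ge0}\|\Phi_t(\theta_2)-\Phi_t(\theta_1)\|\le C\min\Big\{\delta+\frac G\beta,\ \frac R{\log(R/\delta)}\Big\}.\tag{8}$$

The proof is in Appendix B. Eq. (6) compares the two runs at equal times. We instead compare each run with the other run $k$ steps later. For large $k$, this absorbs the positive term in Eq. (6), except for a boundary term of the size of the squared gradients. Thus, from any time onward, the runs can separate only by about one further step length. They need order $\log(R/\delta)$ steps to separate appreciably, and by then the steps have shrunk to order $R/\log(R/\delta)$.

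**Remark 3.4 (Warm-up).** Suppose both runs begin with $T$ steps of gradient descent at learning rate $1/\beta$. These steps are nonexpansive and reduce both gradient norms to $O(\beta R/T)$. By Eq. (7), continuing with any method that satisfies Assumption 3.2 gives $\|\theta_2^\star-\theta_1^\star\|\le\delta+CR/T$.

## 4 THE LIMITS OF COMPENSATION

Section 4.1 describes how the fine-tuned model can depend on the base model. Section 4.2 uses this description to determine the optimal transfer error.

### 4.1 Universality of Fine-tuning

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Other radii follow by scaling.

**Theorem 4.1 (Universality).** *If $\chi\le1$, let $0<L<1$. If $\chi>1$, let $L\ge2$ be arbitrary. There is $K>0$ with the following property. For every $d$ and every $L$-Lipschitz map $F:\mathbb B\to\mathbb R^d$ with $F(0)=0$, there is a convex $\beta$-smooth loss on $\mathbb R^d\times\mathbb R^{2d}\times\mathbb R$ such that*

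$$\Phi(\xi,0,K)=(F(\xi),0,0)\qquad\text{for all }\xi\in\mathbb B.$$

*If $\chi>1$, one can take $K\le CL\log L$ and $\|\nabla\ell(0,0,K)\|\le C\beta L$.*

Here $\theta_1=(0,0,K)$ has a task vector of length $K$. Moving the base model by $\xi$ moves the fine-tuned model by exactly $F(\xi)$. The best possible Lipschitz constant therefore jumps from $1$ to $\infty$ at the threshold, with no intermediate regime. Under Assumption 3.2, Eq. (8) shows that both quantitative bounds are optimal up to constants as $L\to\infty$. The proof is in Appendix C.

### 4.2 The Optimal Transfer Error

A transfer rule maps $(\ell,\theta_1,\theta_2)$ to an estimate $\hat\theta$ of $\theta_2^\star$. Call it **local** if its output is unchanged whenever $\ell$ is replaced by a loss that agrees with $\ell$ in some neighborhood of each of these points: the iterates of the source run, $\theta_1^\star$, $\theta_2$ and $\theta_{\rm tv}$.

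This class includes vanilla transfer, corrections based on $\nabla\ell(\theta_2)$, and CurvTV with the exact Hessian and any regularization coefficients. It also includes differentiating through the entire source run, to any order. Define

$$\mathcal E(\delta,R,G):=\inf_{\text{local rules}}\ \sup\ \|\hat\theta-\theta_2^\star\|.$$

The supremum is over all dimensions, losses and base models for which both runs converge and

$$\|\theta_2-\theta_1\|\le\delta,\qquad\|\theta_1^\star-\theta_1\|\le R,\qquad\|\nabla\ell(\theta_1)\|\le G.$$

**Theorem 4.2 (Transfer law).** *Fix a momentum method and $\beta>0$.*

*(a) If $\chi\le1$, then $\mathcal E\le\delta$, and $\mathcal E/\delta\to1$ as $\delta\to0$ with $R,G>0$ fixed. The worst-case error of vanilla transfer is asymptotic to $2\delta$.*

*(b) If $\chi>1$ and $\delta\le c\min\{R,G/\beta\}$, then*

$$\mathcal E(\delta,R,G)\ge c\min\Big\{\frac G\beta,\ \frac R{\log(R/\delta)}\Big\}.$$

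*If Assumption 3.2 also holds, vanilla transfer attains this bound up to a constant factor.*

The proof is in Appendix C.4.

**Remark 4.3 (Directional curvature).** In our lower-bound instances, $\nabla^2\ell(\theta)(\theta_2-\theta_1)=0$ at every source iterate and on the whole segment $[\theta_1^\star,\theta_2^\star]$. The exactness condition of Anonymous (2026) therefore holds, yet the error of vanilla transfer is as large as in Theorem 4.2. This does not contradict their results, which concern proximal minimizers. It shows that those results cannot be extended to gradient training on all smooth convex losses by a choice of effective regularization coefficients.

## 5 CONCLUSION

On smooth convex losses, the worst-case accuracy of task-vector transfer is determined by the optimizer. For $\chi\le1$, the error is linear in the distance between the base models. For $\chi>1$, the fine-tuned model can depend on the base model in an arbitrary Lipschitz manner. Under the convergence condition, a logarithmic modulus of continuity survives, and no local correction improves on it by more than a constant factor. Lowering the momentum or learning rate restores the linear bound, and a warm-up phase restores it up to an explicit additive term.

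## A ADDITIONAL DISCUSSIONS

### A.1 Related Works

**Task-vector transfer.** Our starting point is the proximal theory of Anonymous (2026). It was already known that gradient descent need not select the same minimizer as a vanishing proximal penalty (Suggala et al., 2018; Dauber et al., 2020). We study how the selected minimizer varies with the initialization.

**Stability of momentum.** Nonexpansiveness of gradient descent is classical and underlies Hardt et al. (2016). Lei et al. (2026) study the stability of stochastic momentum methods under changes in the data. The closest work is Attia & Koren (2021), who treat Nesterov's method with momentum tending to one. They embed a switching sequence of Hessians in one convex loss, an idea that we also use. Their two runs separate exponentially until they are $G/(3\beta)$ apart, which is at least of order $R/\log^2(R/\delta)$ at learning rate $1/\beta$. Their upper bound for general smooth convex losses is exponential in the horizon. For fixed momentum, we obtain the exact onset of instability, an upper bound free of the horizon, a matching lower bound, and universality.

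**Sources of the techniques.** Frequency-domain criteria entered the analysis of optimizers largely through Lessard et al. (2016). The "if" part of Proposition 3.1 is an instance of the circle criterion, and the rest point appears for heavy ball in Ghadimi et al. (2015). Eq. (7) resembles the time-uniform error bounds for the implicit Euler scheme (Nochetto et al., 2000). Lemma C.1 is due to Taylor et al. (2017); see Azagra & Mudarra (2017) for infinite families.

Goujon (2026) and Murari et al. (2026) use proximal maps in a larger space to prove that constrained networks approximate all nonexpansive maps. Lemma C.2 and the case $\chi\le1$ of Theorem 4.1 are close in spirit to their results. That case also uses the rotation from the identity to a contraction in doubled dimension (Alexander, 1985), and rotation by repeated projection (Aharonov & Vardi, 1980).

### A.2 Limitations

We treat convex losses and full-batch methods with fixed coefficients, so Adam is not covered. We prove no upper bound for $\chi>1$ when Assumption 3.2 fails. Our constants depend on the method, and we do not track them near the boundaries of the regimes.

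The lower bounds are worst-case statements. Their losses have Lipschitz gradients but need not have Lipschitz Hessians, and curvature compensation may well help on more regular losses. Finally, we measure error in parameter space. The training loss of $\theta_{\rm tv}$ is always within $\beta\delta^2/2$ of optimal, so what is at stake is which minimizer is obtained.

## B FURTHER DETAILS ON SECTION 3

In Appendices B and C we take $\beta=1$. This loses nothing, because replacing $(\ell,w)$ by $(\ell/\beta,\beta w)$ preserves all runs, $\chi$ and $Q$. Fix $\lambda\in(0,1)$ with $w_j\le C\lambda^{3j}$, and put $\hat w(\zeta):=\sum_jw_j\zeta^j$.

Throughout Appendix B, Assumption 3.2 holds and $Q_{\min}:=\min Q>0$. For a square-summable sequence $(g_t)_{t\in\mathbb Z}$, let $\hat g(\omega):=\sum_tg_te^{it\omega}$. Writing $\int$ for the average over $[-\pi,\pi]$, Parseval's identity gives

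$$\sum_{t\in\mathbb Z}\langle g_t,g_{t+n}\rangle=\int\cos(n\omega)\,\|\hat g\|^2.\tag{9}$$

### B.1 Localizing a Nonnegative Quadratic Form

For a square-summable sequence $X$ and an integer $a$, put $H_a(X):=\sum_s\lambda^{|s-a|}\|X_s\|^2$.

**Lemma B.1.** *Let $e_t(X)=\sum_{i,j\in\mathbb Z}\langle X_{t+i},K_{ij}X_{t+j}\rangle$, where the matrices satisfy $\|K_{ij}\|\le C\lambda^{3|i|+3|j|}$. Suppose that $\sum_{t\in\mathbb Z}e_t(X)\ge0$ for every square-summable $X$. Then $\sum_{t\ge a}e_t(X)\ge-CH_a(X)$ for every such $X$ and every $a$.*

*Proof.* Let $Y_t=X_t$ for $t\ge a$, and $Y_t=0$ otherwise. The difference $\sum_{t\ge a}e_t(X)-\sum_{t\in\mathbb Z}e_t(Y)$ is a sum of terms $\pm\langle X_r,K_{r-t,s-t}X_s\rangle$. Only triples with $\min\{t,r,s\}<a\le\max\{t,r,s\}$ occur. For these, each of $|t-a|$, $|r-a|$ and $|s-a|$ is at most $|r-t|+|s-t|$. The difference is therefore at most

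$$C\sum_t\lambda^{|t-a|}\Big(\sum_s\lambda^{|s-a|}\|X_s\|\Big)^2\le CH_a(X)$$

in absolute value. Since $\sum_te_t(Y)\ge0$, the claim follows. □

### B.2 One Run

For any sequence $g$, define

$$m_t(g):=\sum_{j\ge0}w_jg_{t-j},\qquad q_t(g):=\langle g_{t+1},m_t(g)\rangle+\tfrac12\|g_{t+1}-g_t\|^2.$$

If $g$ is square-summable, Eq. (9) gives

$$\sum_{t\in\mathbb Z}q_t(g)=\int Q\,\|\hat g\|^2\ge Q_{\min}\sum_t\|g_t\|^2.\tag{10}$$

Along a run we have $x_t-x_{t+1}=m_t(g)$, so Eq. (1) gives

$$\ell(x_t)-\ell(x_{t+1})\ge q_t(g)\qquad(t\ge0).\tag{11}$$

**Lemma B.2.** *If $x_0$ is within distance $R$ of a minimizer, then the run converges and $\sum_{t\ge0}(t+1)\|g_t\|^2\le CR^2$.*

*Proof.* Normalize $\min\ell=0$. Then $\frac12\|g_t\|^2\le\ell(x_t)$ and $\ell(x_0)\le R^2/2$. Apply Eq. (10) to $g$ truncated to $[0,T]$. The left side equals $\frac12\|g_0\|^2+\sum_{0\le t<T}q_t(g)+\frac12\|g_T\|^2$. By Eq. (11),

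$$Q_{\min}\sum_{t\le T}\|g_t\|^2\le\tfrac12\|g_0\|^2+\ell(x_0)-\ell(x_T)+\tfrac12\|g_T\|^2\le R^2.$$

Hence $\sum_t\|g_t\|^2\le CR^2$.

For any minimizer $z$ we have $\langle g_t,x_t-z\rangle\ge\ell(x_t)\ge0$. Apply Eq. (4) to $x_t-z$. Since $\sum_t|r_t(g)|<\infty$, the sequence $\|y_t-z\|$ converges. Also $g_t\to0$, and $x_t-y_t\to0$ by Eq. (3). So $(y_t)$ is bounded and its cluster points are minimizers. Taking $z$ to be a cluster point shows that $y_t$ and $x_t$ converge.

Next, Eq. (5) applied to $x_t-z$, with $\|x_0-z\|\le R$, gives $\sum_t\ell(x_t)\le CR^2$. By Eq. (10), Lemma B.1 applies to $q_t(g)-Q_{\min}\|g_t\|^2$. Together with Eq. (11), it gives

$$Q_{\min}\sum_{t\ge a}\|g_t\|^2\le\ell(x_a)+CH_a(g)\qquad(a\ge0).$$

Sum over $a\ge0$ and use $\sum_aH_a(g)\le C\sum_t\|g_t\|^2$. □

### B.3 Two Runs

For an integer $k\ge2$ and two sequences $g,g'$, put $g^\pm:=g\pm g'$ and

$$p_t:=\sum_{n=0}^{k-1}\Big[q_{t+n}(g)+q_{t+n}(g')-\langle g_t,m_{t+n}(g')\rangle-\langle g'_t,m_{t+n}(g)\rangle\Big].$$

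**Lemma B.3.** *(i) If $g,g'$ are the gradients of two runs $x,x'$ on the same loss, then $\langle g_t^-,x_t-x_t'\rangle\ge p_t$ for all $t\ge0$.*

*(ii) There is $k$, depending only on the method, such that $\sum_{t\in\mathbb Z}p_t\ge(\chi+1)\sum_t\|g_t^-\|^2$ for all square-summable $g,g'$.*

*Proof.* (i) Convexity gives

$$\ell(x'_{t+k})\ge\ell(x_t)+\langle g_t,x'_t-x_t\rangle-\sum_{n=0}^{k-1}\langle g_t,m_{t+n}(g')\rangle.$$

Add the same inequality with the runs exchanged. Then bound $\ell(x_t)-\ell(x_{t+k})$ and $\ell(x'_t)-\ell(x'_{t+k})$ from below using Eq. (11).

(ii) Define

$$D_k(\omega):=\frac1k\sum_{n=0}^{k-1}e^{in\omega}=e^{i(k-1)\omega/2}\frac{\sin(k\omega/2)}{k\sin(\omega/2)},\qquad B_k(\omega):=\mathrm{Re}\big[D_k(\omega)\,\hat w(e^{-i\omega})\big].$$

Substituting $g=(g^++g^-)/2$ and $g'=(g^+-g^-)/2$, and using Eq. (9), we obtain

$$\sum_tp_t=\frac k2\int(Q-B_k)\|\hat g^+\|^2+\frac k2\int(Q+B_k)\|\hat g^-\|^2.$$

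It suffices to show that, for all large $k$, we have $Q\ge B_k$ and $Q+B_k\ge c$ with $c$ independent of $k$.

Put $S=\sin^2(\omega/2)$. The identity $k^2\csc^2(kx)=\sum_{n=0}^{k-1}\csc^2(x+n\pi/k)$ gives $|D_k|^2\le1/(1+(k-1)S)$. Since $1-\cos(n\omega)\le2n^2S$, we also have $\eta-Q\le CS$. Hence $\eta/Q\le1+CS/Q_{\min}$, and so $\eta^2/Q^2\le1+CS$. For large $k$ it follows that $B_k\le\eta|D_k|\le Q$.

For the second bound, note that $\mathrm{Re}\,D_k\ge-1/\sqrt2$. Indeed, $\mathrm{Re}\,D_k\ge0$ for $|\omega|\le\pi/k$, and otherwise $|D_k|\le1/(k\sin(\pi/2k))\le1/\sqrt2$. Choose $\omega_0>0$ so that $Q(\omega)$ and $\hat w(e^{-i\omega})$ are within $\eta/10$ of $\eta$ for $|\omega|\le\omega_0$. On that interval, $Q+B_k\ge(0.8-1/\sqrt2)\eta>0$. Outside it, $B_k\to0$ uniformly, so $Q+B_k\ge Q_{\min}/2$ for large $k$. □

### B.4 Proof of Theorem 3.3

Lemma B.2 shows that both runs converge and have square-summable gradients $g,g'$. Fix $k$ as in Lemma B.3. Let $X_t=(g_t,g_t')$ and

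$$e_t:=p_t-r_t(g^-)-\|g_t^-\|^2.$$

As a quadratic form in $X$, this satisfies the hypotheses of Lemma B.1. The coefficient bound holds because $k$ is fixed and $w_j,W_j\le C\lambda^{3j}$. Nonnegativity follows from Lemma B.3(ii) and $\sum_tr_t(g^-)\le\chi\sum_t\|g_t^-\|^2$.

Apply Eq. (4) to the difference of the runs, use Lemma B.3(i), and sum over $t\ge a$. For every $a\ge0$ this gives

$$\|\theta_2^\star-\theta_1^\star\|^2+2\eta\sum_{t\ge a}\|g_t^-\|^2\le\|y_a^-\|^2-2\eta\sum_{t\ge a}e_t.\tag{12}$$

**The gradient bound.** Take $a=0$. We have $-\sum_{t\ge0}e_t\le\sum_{t<0}e_t$. Gradients vanish at negative times, so the right side is a fixed quadratic form in $X_0,\dots,X_{k-1}$. Smoothness and Eq. (2) give $\|g_t\|\le(1+\eta)^t\|g_0\|$, and likewise for $g'$. Hence $\sum_{t<0}e_t\le C(\|g_0\|^2+\|g_0'\|^2)$, which proves Eq. (7).

Since $\|g_0'\|\le G+\delta$, Eq. (12) also gives $\sum_t\|g_t^-\|^2\le C(\delta+G)^2$. Eqs. (6) and (3) now yield the first bound in Eq. (8).

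**The logarithmic bound.** Both runs start within distance $2R$ of a minimizer. By Lemma B.2,

$$\sum_{a\ge0}(a+1)H_a(X)\le C\sum_{t\ge0}(t+1)\|X_t\|^2\le CR^2.$$

So for every integer $T\ge0$ there is $a\in[0,T]$ with $H_a(X)\le CR^2/(T+1)^2$.

By smoothness and induction, each of $\|x_t^-\|$, $\|g_t^-\|$ and $\|y_t^-\|$ is at most $(1+\eta)^t\delta$. Use this bound for $t<a$, and use Eq. (12) with Lemma B.1 for $t\ge a$. We obtain

$$\sum_{t\ge0}\|g_t^-\|^2\le C(1+\eta)^{2T}\delta^2+\frac{CR^2}{(T+1)^2}.$$

Take $T=\lfloor\log(R/\delta)/(2\log(1+\eta))\rfloor$. The first term is then at most $CR\delta$, so the sum is at most $CR^2/\log^2(R/\delta)$. Eqs. (6) and (3) give the second bound in Eq. (8). □

## C FURTHER DETAILS ON SECTION 4

We first realize $F$ with a loss that may change at every step. An extra coordinate, which acts as a clock, then combines these losses into one. Let $\mathcal F$ be the class of convex 1-smooth functions with $f(0)=0$ and $\nabla f(0)=0$. Write $t\wedge n:=\min\{t,n\}$.

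### C.1 Interpolation

Consider triples $(x,g,f)$ consisting of a point, a gradient and a value. The *slack* of an ordered pair of triples $(x,g,f),(x',g',f')$ is

$$f'-f-\langle g,x'-x\rangle-\tfrac12\|g'-g\|^2.$$

**Lemma C.1.** *If every ordered pair in a family $(x_i,g_i,f_i)_{i\in I}$ has nonnegative slack, then some convex 1-smooth function has value $f_i$ and gradient $g_i$ at each $x_i$.*

*Proof.* Let $\psi(x):=\sup_i\{f_i-\frac12\|g_i\|^2+\langle g_i,x-x_i+g_i\rangle\}$. At $x=x_j-g_j$, the $j$-th term exceeds the $i$-th term by the slack of the pair $(i,j)$. So $\psi$ is a proper closed convex function with value $f_j-\frac12\|g_j\|^2$ and subgradient $g_j$ at that point. Its Moreau envelope $x\mapsto\min_y\{\psi(y)+\frac12\|x-y\|^2\}$ has the required properties. □

**Lemma C.2.** *Let $\Psi:\mathbb B\to\mathbb R^d$ be 1-Lipschitz with $\Psi(0)=0$. Let $a,b,\sigma,\tau$ be real numbers with*

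$$\sigma(a-\sigma)\ge0,\qquad\sigma(a-\sigma)+\tau(b-\tau)\ge0.\tag{13}$$

*Then some $f\in\mathcal F$ on $\mathbb R^{2d}$ satisfies $\nabla f(a\xi,b\Psi(\xi))=(\sigma\xi,\tau\Psi(\xi))$ for all $\xi\in\mathbb B$.*

*Proof.* Assign the value $\frac12(\sigma a\|\xi\|^2+\tau b\|\Psi(\xi)\|^2)$ to the point indexed by $\xi$. The slack of the pair $(\xi,\xi')$ is

$$\tfrac12\sigma(a-\sigma)\|\xi-\xi'\|^2+\tfrac12\tau(b-\tau)\|\Psi(\xi)-\Psi(\xi')\|^2\ge0.$$

Apply Lemma C.1. □

### C.2 Combining a Sequence of Losses into One

**Lemma C.3.** *Let $n\ge1$ and $0<M_0\le\dots\le M_n$. There exist $K>0$, a convex 1-smooth function $\phi$ on $\mathbb R$, and closed intervals $J_0,\dots,J_n$ with the following properties.*

*(i) The run $(s_t)$ on $\phi$ from $s_0=K$ converges to $0$. Each $s_t$ is interior to $J_{t\wedge n}$, and $0$ is interior to $J_n$. Also $\phi''(s_t)=\phi''(0)=0$.*

*(ii) $0<\phi'(K)\le C\sum_tM_t$ and $K\le Cn\sum_tM_t$.*

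*(iii) For any $f_0,\dots,f_n\in\mathcal F$ on a common space, there is a convex 1-smooth $\ell$ with $\ell(z,s)=f_t(z)+\phi(s)$ whenever $\|z\|\le M_t$ and $s\in J_t$.*

*Proof.* Let $\kappa=\min\{w_0/4,1/2\}$. Define a decreasing sequence by

$$\nu_n=\frac{3M_n}\kappa,\qquad\nu_{t-1}=\nu_t+3M_t\quad(1\le t\le n),\qquad\nu_t=\frac{\nu_n}{(1+\kappa(t-n)/2)^2}\quad(t>n).$$

Then $0<\nu_{t-1}-\nu_t\le\kappa\nu_{t-1}$ for all $t\ge1$. Put $K=\eta\sum_{t\ge0}\nu_t$, and let $(s_t)$ solve Eq. (2) with $s_0=K$ and inputs $\nu_t$. By Eq. (3), $s_t\to0$. Moreover,

$$s_{t-1}-s_t\ge w_0\nu_{t-1}\ge4(\nu_{t-1}-\nu_t).$$

For $t\ge1$, let $I_t$ be the open interval of length $2(\nu_{t-1}-\nu_t)$ centered in $(s_t,s_{t-1})$. Define $\phi$ by $\phi(0)=0$, with $\phi'(s)$ equal to half the length of $(-\infty,s)\cap\bigcup_tI_t$. Then $\phi'(s_t)=\nu_t$, so $(s_t)$ is the run on $\phi$. The function $\phi$ is affine near each $s_t$. Since $s_t\ge\eta\sum_{r\ge t}\nu_r$, we have $\nu_{t-1}/s_t\to0$, and so $\phi''(0)=0$.

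Let $J_0,\dots,J_n$ be the components of $\mathbb R\setminus(I_1\cup\dots\cup I_n)$, listed from right to left. Claims (i) and (ii) now follow from the definitions.

For (iii), apply Lemma C.1 to the values and gradients of $f_t(z)+\phi(s)$ on the stated sets. The slack is the sum of a $z$-part and an $s$-part. For two points with the same index, both parts are nonnegative by Eq. (1).

Now take points with indices $r<t$, in either order. Every $f\in\mathcal F$ satisfies $0\le f(z)\le\|z\|^2/2$ and $\|\nabla f(z)\|\le\|z\|$. So the $z$-part is at least $-(\frac12+2+2)M_t^2=-\frac92M_t^2$. The $s$-part of the pair $(s,s')$ equals

$$\int|\phi'(x)-\phi'(s)|\,(1-\phi''(x))\,dx,$$

taken over the segment between $s$ and $s'$. The integrand is nonnegative, and the segment contains $I_t$. This interval has length $6M_t$, and $\phi'$ rises across it by $3M_t$ with slope $\frac12$. So the $s$-part is at least $\frac92M_t^2$. □

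### C.3 Proof of Theorem 4.1

**Programs.** Write $z=(u,v)\in\mathbb R^d\times\mathbb R^{2d}$ and $v=(v_1,v_2)$. A *program* is a list $f_0,\dots,f_n\in\mathcal F$ with

$$f_0=0,\qquad f_n(u,v)=\frac{\|v\|^2}{2(1+\chi)}.$$

Its run $(z_t)$ solves Eq. (2) from $z_0=(\xi,0)$ with $g_t=\nabla f_{t\wedge n}(z_t)$.

For $t<n$ we have $\langle g_t,z_t\rangle\ge0$ and $\|g_t\|\le\|z_t\|$. For $t\ge n$ we have $\langle g_t,z_t\rangle=(1+\chi)\|g_t\|^2$. So Eq. (5) gives, for every $T$,

$$\|y_T\|^2+2\eta\sum_{n\le t<T}\|g_t\|^2\le(1+2\eta\chi)\sum_{t<n}\|z_t\|^2.\tag{14}$$

It follows that $g_t\to0$, so the $v$-block of $z_t$ tends to zero. By Eq. (3), the $u$-block tends to the $u$-block of $y_n$, which we call the *output*. Eq. (3) also shows that the right side of Eq. (14) bounds every $\|z_t\|^2$.

Call radii $M_0\le\dots\le M_n$ *safe* if, for all $\xi\in\mathbb B$, we have $\|z_t\|<M_t$ for $t<n$ and the right side of Eq. (14) is less than $M_n^2$. Given safe radii, take $\ell$ from Lemma C.3. By induction, its run from $(\xi,0,K)$ is $(z_t,s_t)$. This run converges to $(\text{output},0,0)$.

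For each 1-Lipschitz $\Psi$ with $\Psi(0)=0$, we will construct a program with output

$$A\xi+B\Psi(\xi),\qquad\text{where }B\ge L+|A|.\tag{15}$$

The numbers $A,B,n$ and the safe radii will not depend on $\Psi$ or $d$. Choosing $\Psi(\xi)=(F(\xi)-A\xi)/B$ then gives the output $F(\xi)$.

**The case $\chi>1$.** The program writes a small copy of $\Psi(\xi)$ into the $v$-block, amplifies it by rotation, and copies it back.

*Writing.* We have $z_1=(\xi,0)$. Apply Lemma C.2 to the blocks $(u,v_1)$ with $(a,b,\sigma,\tau)=(1,0,\frac12,-\frac12)$. This gives $f_1$ with $\nabla f_1(z_1)=(\xi/2,-\Psi(\xi)/2,0)$.

*Amplifying.* Identify $v$ with $v_1+iv_2$. For a small $\varepsilon>0$, let $\rho=i\varepsilon/(1+i\varepsilon)$, so that $\mathrm{Re}\,\rho=|\rho|^2$. For every $b\in\mathbb C=\mathbb R^2$, the orthogonal projection of $b$ onto the real span of $\rho b$ is then $\rho b$.

Suppose that $z_t=(a_t\xi,b_t\Psi(\xi))$ with $a_t\in\mathbb R$ and $b_t\in\mathbb C$. For $2\le t<N$, let $f_t(u,v)=\frac12\|P_tv\|^2$, where $P_t$ is the projector onto the real span of $\rho b_t$, applied to each coordinate of $v$. Its gradient at $z_t$ is $(0,\rho b_t\Psi(\xi))$.

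By induction, $z_t$ has the stated form for all $t\le N$, with $1-\eta/2\le a_t\le1$. The coefficients $b_t$ solve Eq. (2) from $b_0=0$ with inputs $\rho b_t-\frac12\mathbf 1_{t=1}$. Continuing this recursion for all $t$, we obtain

$$\sum_{t\ge0}b_t\zeta^t=\frac{\zeta^2\hat w(\zeta)/2}{1-\zeta+\rho\,\zeta\,\hat w(\zeta)}.$$

The function $\hat w$ is analytic for $|\zeta|<\lambda^{-3}$. For small $\varepsilon$, Rouché's theorem shows that the denominator has exactly one zero $\zeta_0$ in $|\zeta|\le1/\lambda$, and that this zero is simple. At $\zeta=1$, the function $\zeta\hat w(\zeta)$ has value $\eta$ and derivative $\chi+\eta/2$. The implicit function theorem therefore gives

$$\zeta_0=1+\eta\rho+\eta(\chi+\eta/2)\rho^2+O(|\rho|^3).$$

Since $\rho=i\varepsilon+\varepsilon^2+O(\varepsilon^3)$,

$$|\zeta_0|^2=1-2\eta(\chi-1)\varepsilon^2+O(\varepsilon^3).$$

As $\chi>1$, we can fix $\varepsilon$, depending only on the method, so that $\Lambda:=1/|\zeta_0|>1$ and the numerator is nonzero at $\zeta_0$. Subtracting the pole gives $b_t=b_*\zeta_0^{-t}+O(\lambda^t)$ with $b_*\ne0$.

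*Copying back.* Write $b_N/|b_N|=\cos\varphi+i\sin\varphi$, and let

$$f_N(u,v)=\tfrac14\|u-v_1\cos\varphi-v_2\sin\varphi\|^2,\qquad n=N+1.$$

The Hessian of $f_N$ is a projector, so $f_N\in\mathcal F$. The $u$-block of $\nabla f_N(z_N)$ is $\frac12(a_N\xi-|b_N|\Psi(\xi))$. The output is thus $A\xi+B\Psi(\xi)$, with

$$A=1-\tfrac\eta2(1+a_N),\qquad B=\tfrac\eta2|b_N|.$$

Since $|A|\le C$, we can choose $N\ge2$ with $B\ge L+|A|$ and $\Lambda^N\le CL$. The radii $M_t=C\Lambda^t$ are safe for a large enough $C$. They satisfy $\sum_tM_t\le CL$, and $n\le C\log L$. Lemma C.3(ii) gives $K\le CL\log L$ and $\|\nabla\ell(0,0,K)\|=\phi'(K)\le CL$.

**The case $\chi\le1$.** Here $\eta\le2\chi\le2$, and we use only the blocks $(u,v_1)$. Every state and gradient will be a real $2\times2$ matrix, independent of $\Psi$, applied blockwise to $(\xi,\Psi(\xi))$. We first design a finite list of moves for plain gradient descent with step $\eta$.

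*Stage 1.* The state is $(a\xi,b\Psi(\xi))$, starting from $a+ib=1$. Fix $\vartheta\in(0,\pi/2)$ and a small $\varepsilon>0$. Each move uses the gradient $(\sigma\xi,\tau\Psi(\xi))$, where

$$\sigma+i\tau=(2\varepsilon^2-i\varepsilon)(a+ib).$$

This multiplies $a+ib$ by $1+i\eta\varepsilon-2\eta\varepsilon^2$. After $\lfloor\vartheta/(\eta\varepsilon)\rfloor$ moves we have $a+ib=e^{i\vartheta}+O(\varepsilon)$. Throughout, $0\le b\le1+O(\varepsilon)$ and $a\ge\cos\vartheta-O(\varepsilon)$. So for small $\varepsilon$,

$$0<\sigma=2\varepsilon^2a+\varepsilon b<a,\qquad\sigma(a-\sigma)+\tau(b-\tau)=(\varepsilon^2-4\varepsilon^4)(a^2+b^2)>0.$$

Both conditions in Eq. (13) hold strictly, so Lemma C.2 realizes each move. Taking $\vartheta$ near $\pi/2$ and then $\varepsilon$ small brings the state matrix arbitrarily close to $\mathrm{diag}(0,1)$.

*Stage 2.* Let $P$ be a rank-one orthogonal projector on $\mathbb R^2$. A step on the quadratic $\frac14\|(I-P)(u,v_1)\|^2$ multiplies the state matrix by $P+(1-\eta/2)(I-P)$. This matrix has norm at most one, and its powers tend to $P$.

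Projecting successively onto the lines at angles $\frac\pi2-\frac{j\pi}{2k}$, for $j=1,\dots,k$, sends $(0,1)$ to $(\cos^k\frac\pi{2k},0)$. This tends to $(1,0)$ as $k\to\infty$. Finitely many moves therefore bring the first row $(A,B)$ of the state matrix arbitrarily close to $(0,1)$. Since $L<1$, we can arrange $B>L+|A|$.

*Restoring momentum.* Insert $T\ge1$ steps with the zero loss before each move. Keep the numbers $(\sigma,\tau)$ of Stage 1 and the quadratics of Stage 2. The rest point obeys $y_{t+1}=y_t-\eta g_t$. By Eq. (3), the state at each move differs from the rest point by a bounded number of earlier gradients, with weights at most $W_T$.

By induction over the moves, the state matrices at the moves and the final rest-point matrix converge, as $T\to\infty$, to their values for gradient descent. The state matrices in Stage 1 remain diagonal. Hence, for large $T$, Eq. (13) holds at the actual states and Eq. (15) holds for the output. The matrices do not depend on $\Psi$ or $d$, so safe radii can be chosen independently of both. □

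### C.4 Proof of Theorem 4.2

**Upper bounds.** If $\chi\le1$, then $\|\theta_2^\star-\theta_1^\star\|\le\delta$ by Eqs. (3) and (6). So the local rule $\hat\theta=\theta_1^\star$ has error at most $\delta$, and vanilla transfer has error at most $2\delta$.

For (b), apply Eq. (8) with the minimizer $\theta_1^\star$. The additional $\delta$ in the error of vanilla transfer is absorbed because $\delta\le c\min\{R,G\}$.

**Lower bounds.** Replacing $\ell$ by $\delta^2\ell(\cdot/\delta)$ and scaling the base models by $\delta$ multiplies all iterates and gradients by $\delta$. We may therefore assume $\delta=1$.

Take $d=1$ and the two programs of Appendix C.3 for $F_\pm(\xi)=\pm L\xi$. They have the same length and the same safe radii. Hence they share $K$, $\phi$ and the intervals $J_t$. Put $\theta_1=(0,0,K)$ and $\theta_2=(1,0,K)$.

In both programs, replace each $f_t$ with $t<n$ by

$$f_t^\varepsilon(z):=\min_{\|z'\|\le\varepsilon}f_t(z-z').$$

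Its conjugate $f_t^*+\varepsilon\|\cdot\|$ is 1-strongly convex, so $f_t^\varepsilon$ is convex and 1-smooth. It vanishes on the ball of radius $\varepsilon$, and so belongs to $\mathcal F$. Its gradient at $z$ is $\nabla f_t(z-z')$ for a minimizing $z'$, which is within $\varepsilon$ of $\nabla f_t(z)$.

Only finitely many steps have changed. So for small $\varepsilon$ the radii remain safe, and as $\varepsilon\to0$ the outputs at $\xi=1$ tend to $\pm L$.

Let $\ell_\pm$ be the resulting losses from Lemma C.3. For both, the source run is $(0,0,s_t)$, with $\theta_1^\star=0$ and $\theta_{\rm tv}=(1,0,0)$. Safety implies $M_0>1$, so Lemma C.3 determines the losses near all the points that a local rule can inspect:

- Near $\theta_2$ and the first $n$ source iterates, both losses equal $\phi(s)$.
- Near $\theta_1^\star$, $\theta_{\rm tv}$ and all later source iterates, both equal $f_n(z)+\phi(s)$.

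A local rule must therefore return the same estimate for $\ell_+$ and $\ell_-$. The two values of $\theta_2^\star$ are $(\pm L+o(1),0,0)$. Letting $\varepsilon\to0$, we conclude that

$$\mathcal E(1,R,G)\ge L\qquad\text{whenever }R\ge K\text{ and }G\ge\phi'(K).\tag{16}$$

For (a), fix any $L<1$. After rescaling, the conditions in Eq. (16) hold for all small $\delta$, so $\liminf_{\delta\to0}\mathcal E/\delta\ge L$. On $\ell_-$, the error of vanilla transfer tends to $1+L$. Let $L\to1$.

For (b), take $L=c\min\{G,R/\log R\}$ with $c$ small. The hypothesis on $\delta$, with a sufficiently small constant, ensures that $L\ge2$. Then $K\le CL\log L\le R$ and $\phi'(K)\le CL\le G$, so Eq. (16) gives the claim.

Finally, $\ell_\pm=f_n(z)+\phi(s)$ also holds near the segment $[\theta_1^\star,\theta_2^\star]$. Neither this expression nor $\phi(s)$ depends on $u$. Together with Lemma C.3(i), this proves Remark 4.3. □
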